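\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Cond}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathsf{N}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Eff}{\mathsf{Eff}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\md}{\,\mathsf{d}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}

\begin{document}
\title{Hop beyond product targets: a universal scaling limit and the optimal tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hop is the kernel that moves between contours in the Hug and Hop algorithm of Ludkin and Sherlock. Its limit in high dimension, $d$, is known for smooth product targets when the scaling along the gradient, $\lambda$, is $o(d^{1/2})$, but that limit does not determine an optimal tuning. We prove that the same limit holds, with a rate, for every sequence of targets whose log-densities have a bounded Hessian and whose average marginal variance is bounded. Independence, log-concavity and third derivatives are not needed. Adding a continuity condition on the Hessian, we find the limit when $\lambda$ is of order $d^{1/2}$ and when the perpendicular scaling, $\mu$, is small. For targets that also concentrate we optimise over all sequences of tunings. The expected squared change in the log-density is asymptotically maximised by taking $\lambda$ to be an explicit multiple of $d^{1/2}$ and $1\ll\mu\ll d^{1/4}$, and every optimal tuning has a limiting acceptance rate of $0.439$.
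\end{abstract}

\section{Introduction}

The efficiency of a Metropolis-Hastings algorithm depends on the size of its proposed jumps, and the usual advice on choosing this size comes from limits in which the dimension, $d$, of the target, $\pi$, increases. The first such limits were for product targets \citep{RGG1997,RR1998}, a setting for which \citet{DSZ2026} give a unified treatment. Extensions to dependent targets typically take $\pi$ to be a change of measure from a product \citep{BRS2009} or place conditions on its dependence structure and higher derivatives \citep{YRR2020}. By contrast, \citet{WSC2022} and \citet{CG2023} use integration by parts to control the acceptance rate of the Metropolis-adjusted Langevin algorithm with only two derivatives, obtaining bounds rather than limits.

The Hug and Hop algorithm of \citet{LS2023} pairs a kernel that follows a contour of $\pi$ with one that jumps across contours. The first, \emph{Hug}, has since been analysed by \citet{AS2025}. The second, \emph{Hop}, is related to the algorithm of \citet{MJ2017} and has a Gaussian proposal that is stretched along the current gradient. This stretching couples all of the components, so the general results above do not apply. The only scaling result for Hop that we know of is Theorem 2 of \citet{LS2023}. It is restricted to smooth product targets and, as its authors point out, it cannot provide an optimal value for either tuning parameter.

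We strengthen that theorem in three ways. Theorem~\ref{thm:universal} removes the product structure and the assumptions on third derivatives. Theorem~\ref{thm:critical} describes the boundary of the range of tunings for which the known limit is valid, where two new terms appear. Theorem~\ref{thm:optimal} finds the optimal tuning. Like the original, these results concern one iteration at stationarity; they are not bounds on a mixing time. Section~\ref{sec:models} checks the conditions for product targets and for regression posteriors, and the proofs are in the appendices.

\subsection{Notation}

For each $d\ge2$ we have a positive probability density $\pi=\pi^{(d)}$ on $\mathbb{R}^d$; no relationship between different dimensions is assumed. We write $\ell=\log\pi$, $g=\nabla\ell$, $\ghat=g/\norm{g}$ and $H=\nabla^2\ell$. Always $X\sim\pi$, and a function with no argument is evaluated at $X$. The induced and Frobenius matrix norms are $\norm{\cdot}_I$ and $\norm{\cdot}_F$, and $\phi$ and $\Phi$ are the standard Gaussian density and distribution function. Limits are as $d\to\infty$. For a positive and possibly random $b_d$, a variable is $\cO_P(b_d)$ if its ratio to $b_d$ is bounded in probability, and $o_P(b_d)$ if this ratio tends to zero in probability.

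\section{Scaling limits for the Hop kernel}

\subsection{The Hop kernel}

Given scalings $\lambda=\lambda_d>0$ and $\mu=\mu_d>0$, Hop proposes
\begin{equation}\label{eq:prop}
Y=X+\frac{1}{\norm{g}}\left\{\lambda\xi\ghat+\mu(I-\ghat\ghat^\top)Z\right\},
\end{equation}
where $\xi\sim\Normal(0,1)$, $Z\sim\Normal(0,I_d)$ and $X$ are independent. The proposal is accepted with probability $\alpha_{hop}=1\wedge r_{hop}$, where $r_{hop}$ is the Metropolis-Hastings ratio. At points where $\norm{g}<1$ any other proposal density may be used, so our results include the version of Hop that divides by $1\vee\norm{g}$. Three combinations of the scalings will matter:
\begin{equation}\label{eq:params}
L_d=\frac{\lambda}{d^{1/2}},\qquad \kappa_d=\frac{\mu^2}{\lambda},\qquad \chi_d=\frac{\lambda^2}{\mu d};\qquad\text{these satisfy}\quad \kappa_d\chi_d^2=\frac{L_d^3}{d^{1/2}}.
\end{equation}

\citet{LS2023} take $\ell(x)=\sum_{i=1}^d\ell_1(x_i)$, with $\ell_1''$ bounded, $\ell_1'''$ Lipschitz and moment conditions on the first three derivatives. They show that if $\kappa_d=\kappa>0$ is fixed, $\lambda\to\infty$ and $L_d\to0$, then
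\begin{equation}\label{eq:LS}
\left(\alpha_{hop},\ \frac{\ell(Y)-\ell(X)}{\lambda}\right)\Longrightarrow\left(1\wedge e^{\kappa U},\ U\right),\qquad U\sim\Normal\left(-\tfrac12\kappa,1\right),
\end{equation}
so that $\E[\alpha_{hop}]\to2\Phi(-\kappa/2)$. Following them, we measure efficiency by the expected squared change in $\ell$, which we normalise as
\[
\Eff_d=\frac1d\,\E\left[\{\ell(Y)-\ell(X)\}^2\alpha_{hop}\right].
\]

\subsection{General targets}

Our first theorem needs only the following two conditions.

\begin{Cond}[Bounded Hessian]\label{c:hess}
$\ell\in C^2$, and there is a $\beta<\infty$ such that $\norm{H(x)}_I\le\beta$ for all $x$ and $d$.
\end{Cond}

\begin{Cond}[Non-degenerate gradient]\label{c:grad}
$d/\norm{g(X)}^2=\cO_P(1)$.
\end{Cond}

Given Condition~\ref{c:hess}, Condition~\ref{c:grad} is automatic whenever $d^{-1}\sum_i\Var[X_i]$ is bounded; see Appendix~\ref{app:elem}. The following is proved in Appendix~\ref{app:universal}.

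\begin{theorem}\label{thm:universal}
Consider any sequence of targets satisfying Conditions~\ref{c:hess} and~\ref{c:grad}, and let $U_d=\xi-\kappa_d/2$. If $L_d$, $\kappa_d$ and $\chi_d$ are bounded, then
\[
\log r_{hop}=\kappa_dU_d+\cO_P\left(L_d+\chi_d+d^{-1/2}\right),\qquad
\frac{\ell(Y)-\ell(X)}{\lambda}=U_d+\cO_P\left(d^{-1/2}\right).
\]
In particular, \eqref{eq:LS} holds whenever $\kappa_d\to\kappa\in[0,\infty)$, $L_d\to0$ and $\chi_d\to0$.
\end{theorem}

When $\kappa>0$, the requirement $\chi_d\to0$ follows from $L_d\to0$ by \eqref{eq:params}. Theorem~\ref{thm:universal} therefore contains the result of \citet{LS2023}, and shows that $\lambda$ need not diverge. The target may be multimodal with strongly dependent components, and $\norm{g}^2/d$ need not obey a law of large numbers.

A typical jump has a length of order $\mu$, which may be as large as $d^{1/4}$, and Condition~\ref{c:hess} allows $H$ to change completely over such a distance. A Taylor expansion is then of no use. Instead, as in \citet{WSC2022} and \citet{CG2023}, we integrate by parts in both $X$ and $Z$. A further smoothing argument handles the dependence of the size of the proposal on $\norm{g}$.

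Theorem~\ref{thm:universal} also applies when $\lambda=d^{1/2}$ and $1\le\mu\le d^{1/4}$. It then gives $\log r_{hop}=\cO_P(1)$ and hence $\liminf\Eff_d>0$. For comparison, every log-concave density has $\Var[\ell(X)]\le d$ \citep{FMW2016}, so no kernel that preserves such a density has an efficiency above $4$. On log-concave targets that satisfy Conditions~\ref{c:hess} and~\ref{c:grad}, Hop thus achieves the best possible order.

\subsection{The critical scalings}

To identify the limit when $L_d$ or $\chi_d$ does not vanish, we need some continuity of the Hessian.

\begin{Cond}[Continuous Hessian]\label{c:cont}
There is a non-decreasing function $\omega$ with $\omega(0+)=0$ and, for each $d$, there are vectors $a_1,\dots,a_n$ of norm at most $1$, with $\log n=o(d^{1/2})$, such that for all $x$ and $y$,
\[
\norm{H(y)-H(x)}_I\le\omega\Big(\max_{j\le n}|a_j^\top(y-x)|\Big).
\]
\end{Cond}

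With $h=\ghat^\top H\ghat$, the target enters the limit only through
\[
A_d=\frac{d\left(3\norm{H}_F^2+3g^\top Hg+2dh^2\right)}{\norm{g}^4}
\qquad\text{and}\qquad
B_d=\frac{d^2\norm{(H-hI)\ghat}^2}{\norm{g}^4}.
\]
Both are $\cO_P(1)$ under Conditions~\ref{c:hess} and~\ref{c:grad}, so the convergence assumed in the next theorem always holds along subsequences. The theorem is proved in Appendix~\ref{app:critical}.

\begin{theorem}\label{thm:critical}
Suppose that Conditions~\ref{c:hess}--\ref{c:cont} hold, that $(A_d,B_d)\Rightarrow(A,B)$, and that $(L_d,\kappa_d,\chi_d)\to(L,\kappa,\chi)\in[0,\infty)^3$. Then $A,B\ge0$ almost surely, and
\begin{equation}\label{eq:critical}
\left(\alpha_{hop},\ \frac{\ell(Y)-\ell(X)}{\lambda}\right)\Longrightarrow
\left(1\wedge\exp\left\{\kappa U+\Sigma\zeta-\tfrac12\Sigma^2\right\},\ U\right),
\end{equation}
where $U\sim\Normal(-\kappa/2,1)$, $\zeta\sim\Normal(0,1)$ and $(A,B)$ are independent, and
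\[
\Sigma^2=AL^2U^2+B\chi^2U^4.
\]
\end{theorem}

The first term of $\Sigma^2$ is the cost of a long jump along the gradient. The second arises because the gradient turns during such a jump, so that the reverse move needs a perpendicular component; $B_d$ measures this turning and is zero for an isotropic target. This second term is the penalty for small $\mu$ that is absent from \eqref{eq:LS}. When $A$ and $B$ are positive, \eqref{eq:LS} fails as soon as $L>0$ or $\chi>0$, so the range of tunings in the last sentence of Theorem~\ref{thm:universal} is sharp.

\subsection{Parameter tuning}

An optimisation over all tunings must also deal with those for which $L_d$, $\kappa_d$ or $\chi_d$ is unbounded. For this we assume that the target concentrates.

\begin{Cond}[Concentration]\label{c:conc}
For some choice of origin, $\E\norm{X}^2=\cO(d)$ and $\Var[\norm{X}^2]=\cO(d)$. The variables $\{\ell(X)-\E\ell(X)\}^2/d$ are uniformly integrable.
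\end{Cond}

Conditions~\ref{c:hess} and~\ref{c:conc} together imply Condition~\ref{c:grad}. The next two results are proved in Appendix~\ref{app:tuning}.

\begin{proposition}\label{prop:zero}
Under Conditions~\ref{c:hess} and~\ref{c:conc}, if $L_d+\kappa_d\to\infty$ then $\E[\alpha_{hop}]\to0$. If Condition~\ref{c:cont} also holds and $1/B_d=\cO_P(1)$, then $\E[\alpha_{hop}]\to0$ if and only if $L_d+\kappa_d+\chi_d\to\infty$.
\end{proposition}

Let $\gamma_*\approx0.6894$ be the unique root in $(0,\pi/2)$ of $\gamma=\sin\gamma\cos\gamma\,(1+\sin^2\gamma)$; in trigonometric formulae $\pi$ is the usual constant. Set
\[
s_*=2\cot\gamma_*\approx2.426,\qquad
e_*=\frac{8}{\pi}\sin\gamma_*\cos^3\gamma_*\approx0.744,\qquad
\alpha_*=\frac{2\gamma_*}{\pi}\approx0.439.
\]

\begin{theorem}\label{thm:optimal}
Suppose that Conditions~\ref{c:hess}, \ref{c:cont} and~\ref{c:conc} hold and that $A_d$ converges in probability to a constant $A>0$.
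\begin{enumerate}
\item[(i)] Every sequence $(\lambda_d,\mu_d)$ has $\limsup\Eff_d\le e_*/A$.
\item[(ii)] If $\lambda_d/d^{1/2}\to s_*/A^{1/2}$, $\mu_d\to\infty$ and $\mu_d=o(d^{1/4})$, then $\Eff_d\to e_*/A$.
\item[(iii)] Conversely, if $\Eff_d\to e_*/A$, then $\lambda_d/d^{1/2}\to s_*/A^{1/2}$, $\mu_d=o(d^{1/4})$ and $\E[\alpha_{hop}]\to\alpha_*$. If, in addition, $1/B_d=\cO_P(1)$, then $\mu_d\to\infty$.
\end{enumerate}
\end{theorem}

The constants are those of the optimal random walk Metropolis on a \emph{one-dimensional} Gaussian target \citep{GRG1996,SR2009}. The theorem suggests choosing $\mu$ within the stated window and then adjusting $\lambda$ until about $44\%$ of proposals are accepted, which needs no knowledge of $A$. For example, $\mu=d^{1/6}$ makes both $\kappa_d$ and $\chi_d$ of order $d^{-1/6}$. This slow decay is compatible with the values of $\kappa$ of order one that \citet{LS2023} found to be best for $d\le250$. In the limit, however, no fixed $\kappa>0$ is optimal: the proof bounds its efficiency by $e^{-\kappa^2/8}e_*/A$.

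\section{Example targets and statistical models}\label{sec:models}

The following is proved in Appendix~\ref{app:models}.

\begin{proposition}\label{prop:models}
(a) Let $\ell(x)=\sum_i\ell_1(x_i)$, where $\ell_1''$ is bounded and uniformly continuous. Then Conditions~\ref{c:hess}--\ref{c:cont} hold, as does Condition~\ref{c:conc} if $\E X_1^4<\infty$. With derivatives evaluated at $X_1$, put $m_2=\E[(\ell_1')^2]$ and $h_1=\E[(\ell_1')^2\ell_1'']/m_2$. Then $(A_d,B_d)$ converges in probability to
\[
A=\frac{\E[\{(\ell_1')^2+\ell_1''\}^2]+2\E[(\ell_1''-h_1)^2]}{m_2^2},\qquad
B=\frac{\E[(\ell_1')^2(\ell_1''-h_1)^2]}{m_2^3}.
\]
Here $A>0$, and $B>0$ unless the target is Gaussian.

(b) Let $\ell(x)=\mathrm{constant}-\frac m2\norm{x}^2+\sum_{j=1}^n\psi_j(a_j^\top x)$, where $m>0$ is fixed, $n=\cO(d)$, $\norm{a_j}\le1$, $\norm{\sum_ja_ja_j^\top}_I=\cO(1)$, and the $\psi_j\in C^3$ have uniformly bounded first, second and third derivatives. Then Conditions~\ref{c:hess}--\ref{c:cont} hold. If the $\psi_j$ are concave, then Condition~\ref{c:conc} holds and every subsequential limit of $(A_d,B_d)$ is constant, with $A>0$.
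\end{proposition}

Part (a) includes every target allowed in Theorem 2 of \citet{LS2023}, since a bounded function with a Lipschitz derivative is itself Lipschitz. A Gaussian product has $A=2$, so its optimal $\lambda$ is about $1.72d^{1/2}$. Part (b) covers Bayesian logistic and Cauchit regression with a Gaussian prior, $\cO(d)$ observations and a design matrix of bounded norm, whatever the responses. In the logistic case the $\psi_j$ are concave, so Theorem~\ref{thm:optimal} applies along any subsequence on which $A_d$ converges.

\appendix

\section{Proof of Theorem~\ref{thm:universal}}\label{app:universal}

\subsection{Notation and definitions}

Condition~\ref{c:hess} is in force throughout Appendices~\ref{app:universal}--\ref{app:tuning}. Define
\begin{gather*}
G=\norm{g}^2,\qquad F=\norm{H}_F^2,\qquad K=g^\top Hg=hG,\qquad M=F+K,\\
S=G+\tr H,\qquad V=3M+2dh^2,
\end{gather*}
so that $A_d=dV/G^2$. For a vector field $v$ with Jacobian $\nabla v$, put $\delta v=\dive v+g^\top v$. A random variable is $\cO_2(b_d)$ if its $L^2$ norm is $\cO(b_d)$. The symbol $\Psi$ denotes a non-negative random variable, which may change between appearances, each of whose moments is bounded uniformly in $d$.

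\subsection{Elementary results}\label{app:elem}

The next two lemmas are known, and we include their short proofs. The first is the sub-Gaussianity of the gradient \citep[e.g.][]{N2022}, and the second is an integrated Bochner inequality.

\begin{lemma}\label{lem:subg}
For $u\in\mathbb{R}^d$ and $0\le s<1/\beta$, $\E e^{u^\top g}\le e^{\beta\norm{u}^2/2}$ and $\E e^{sG/2}\le(1-s\beta)^{-d/2}$.
\end{lemma}
\begin{proof}
We have $1=\int\pi(x+u)\md x\ge\E\exp(u^\top g-\beta\norm{u}^2/2)$. For the second bound, average the first over $u\sim\Normal(0,sI_d)$.
\end{proof}

Consequently $G\le\Psi d$, $\limsup\E e^{kG/d}<\infty$ for each fixed $k$, and $\max_{j\le n}|a_j^\top g|\le\Psi(\log2n)^{1/2}$ whenever all $\norm{a_j}\le1$.

\begin{lemma}\label{lem:div}
If $v:\mathbb{R}^d\to\mathbb{R}^d$ is locally Lipschitz, then $\E[(\delta v)^2]\le\E\norm{\nabla v}_F^2+\beta\E\norm{v}^2$.
\end{lemma}
\begin{proof}
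Let $v$ be smooth with compact support. Since $\pi\,\delta v=\dive(\pi v)$, integration by parts gives $\E[(\delta v)^2]=-\E[v^\top\nabla\delta v]$. Direct differentiation gives
\[
v^\top\nabla\delta v=\delta\{(\nabla v)v\}-\tr\{(\nabla v)^2\}+v^\top Hv,
\]
and the first term on the right has mean zero, which proves the bound. Mollification extends it to compactly supported Lipschitz fields. If the right-hand side is finite for a general $v$, multiply $v$ by cut-off functions that increase to $1$ and whose gradients tend uniformly to zero, and apply Fatou's lemma.
\end{proof}

Taking $v=g$ gives $S=\cO_2(d^{1/2})$. If $\E\norm{X}^2=\cO(d)$, then taking $v(x)=x$ gives
\begin{equation}\label{eq:xg}
X^\top g=-d+\cO_2(d^{1/2}).
\end{equation}
In that case $\norm{g}\ge d/(2\norm{X})$ with probability tending to $1$, and Condition~\ref{c:grad} follows. If the average marginal variance is bounded, this applies with the origin at $\E X$.

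\subsection{Truncating the proposal}

For the rest of this appendix we assume Condition~\ref{c:grad}, and that
\[
\theta:=(\lambda+\mu^2)/d^{1/2}=L_d(1+\kappa_d)\quad\text{is bounded.}
\]
Write $x=X$ and $z=Z$. Fix $c>0$, and define $\bar G=G\vee cd$, $\bar g=g/\bar G^{1/2}$, $P=I-\bar g\bar g^\top$ and
\begin{equation}\label{eq:defs}
t=\frac{\lambda\xi}{\bar G},\qquad \sigma=\frac{\mu}{\bar G^{1/2}},\qquad \tau=t-\frac{\sigma^2}{2},\qquad w=Pz,\qquad y=x+tg+\sigma w.
\end{equation}
On the event $\mathcal G=\{G\ge cd\}$ the truncation has no effect, so $y=Y$ once $cd\ge1$, and $\tau G=\lambda U_d$. By Condition~\ref{c:grad}, $\liminf_d\Prob(\mathcal G)\to1$ as $c\downarrow0$. It therefore suffices to prove any $\cO_P$ or $o_P$ statement on $\mathcal G$ for each fixed $c$.

We have $\sigma\le\bar\sigma:=\mu/(cd)^{1/2}=\cO(d^{-1/4})$ and $|t|\le\Psi\lambda/d$. Let $\Omega$ be the supremum of $\norm{H(\tilde x)-H(x)}_I$ over the points
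\begin{equation}\label{eq:points}
\tilde x=x+s_1tg+s_2z+s_3(\bar g^\top z)\bar g,\qquad |s_1|\le1,\quad |s_2|,|s_3|\le\bar\sigma,
\end{equation}
and set $\epsilon=d^{-1/4}+(\E\Omega^4)^{1/4}$. Then $\Psi\Omega=\cO_2(\epsilon)$, and $\epsilon$ is bounded because $\Omega\le2\beta$. Under Condition~\ref{c:cont}, $\max_j|a_j^\top(\tilde x-x)|\le\Psi d^{-1/4}(\log2n)^{1/2}=o_P(1)$ uniformly over \eqref{eq:points}. By bounded convergence,
\begin{equation}\label{eq:eps}
\epsilon\to0\quad\text{if Condition~\ref{c:cont} holds.}
\end{equation}
One calculation will thus serve for both Theorem~\ref{thm:universal} and Theorem~\ref{thm:critical}. The implied constants in Lemmas~\ref{lem:G} and~\ref{lem:pq} depend only on $\beta$, $c$ and the bound on $\theta$.

\subsection{The change in the gradient}

\begin{lemma}\label{lem:G}
$G(y)-G(x)=2\tau K+\cO_2(\epsilon\theta d^{1/2}+\mu)$.
\end{lemma}
\begin{proof}
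Since $\nabla G=2Hg$, every point \eqref{eq:points} satisfies
\begin{equation}\label{eq:gradG}
\norm{\nabla G(\tilde x)-2Hg}\le2\Omega\norm{g}+2\beta^2\norm{\tilde x-x}\le\Psi(\Omega+d^{-1/4})d^{1/2}.
\end{equation}
In particular $\norm{\nabla G(\tilde x)}\le\Psi d^{1/2}$. Integrating along the segment from $x+\sigma z$ to $y$, whose displacement is $tg-\sigma(\bar g^\top z)\bar g$, gives
\begin{equation}\label{eq:G1}
G(y)-G(x+\sigma z)=2tK+\cO_2(\epsilon\lambda+\mu).
\end{equation}
Let $\E_z$ denote the average over $z$ alone, and put $f_s(x)=\E_zG(x+s^{1/2}z)$. The Gaussian Poincar\'e inequality, conditional on $x$, gives
\begin{equation}\label{eq:G2}
G(x+\sigma z)-f_{\sigma^2}(x)=\cO_2(\bar\sigma d^{1/2})=\cO_2(\mu).
\end{equation}
For fixed $s>0$ let $v_s=\nabla f_s=\E_z\nabla G(x+s^{1/2}z)$. By the heat equation,
\[
f_{\sigma^2}(x)-G(x)=\frac12\int_0^{\sigma^2}\dive v_s\md s=\frac12\int_0^{\sigma^2}(\delta v_s-g^\top v_s)\md s.
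\]
Gaussian integration by parts gives $\nabla v_s=s^{-1/2}\E_z[\nabla G(x+s^{1/2}z)z^\top]$. The components of $z$ are orthonormal in $L^2$, so Bessel's inequality yields $\norm{\nabla v_s}_F^2\le s^{-1}\E_z\norm{\nabla G(x+s^{1/2}z)}^2$. Hence, uniformly in $s\le\bar\sigma^2$, Lemma~\ref{lem:div} gives $\delta v_s=\cO_2\{(d/s)^{1/2}\}$, while \eqref{eq:gradG} and Jensen's inequality give $g^\top v_s=2K+\cO_2(\epsilon d)$. Integrating the absolute values of these errors over the deterministic interval $[0,\bar\sigma^2]$, we obtain
\begin{equation}\label{eq:G3}
f_{\sigma^2}(x)-G(x)=-\sigma^2K+\cO_2(\mu+\epsilon\mu^2).
\end{equation}
Now add \eqref{eq:G1}, \eqref{eq:G2} and \eqref{eq:G3}.
\end{proof}

Let $D=g(y)-g(x)$, $p=g^\top D$ and $q=w^\top D$. Put $D_0=g(x+tg)-g(x)$, and define $D_1$ by
\begin{equation}\label{eq:D}
D=D_0+\sigma Hw+D_1,\qquad\text{so that}\quad\norm{D_0}\le\Psi L_d,\quad\norm{D_1}\le\Omega\sigma\norm{z}\le\Psi\Omega\mu.
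\end{equation}
As $D_0$ does not depend on $z$, we also have $w^\top D_0=\cO_2(L_d)$.

\begin{lemma}\label{lem:pq}
$p=\tau M-tF+\cO_2(\epsilon d^{1/2})$ and $q=w^\top D_0+\sigma(w^\top Hw-\tau M)+\cO_2(\epsilon\mu)$.
\end{lemma}
\begin{proof}
Given $x$, $\norm{Hw}^2$ has mean $F+\cO(1)$ and variance $\cO(d)$. Since $\mu=\cO(d^{1/4})$ and $\epsilon d^{1/2}\ge d^{1/4}$, \eqref{eq:D} gives $\norm{D}^2=\sigma^2F+\cO_2(\epsilon d^{1/2})$. The identity $2p=G(y)-G(x)-\norm{D}^2$ and Lemma~\ref{lem:G} give $p=\tau K-\sigma^2F/2+\cO_2(\epsilon d^{1/2})$, which is the first claim.

Next, fix $(\xi,z)$ and regard $D$ as a locally Lipschitz function of $x$. Almost everywhere, $\norm{\nabla\log\bar G}$ and $\norm{\nabla\bar g}_I$ are at most $2\beta/(cd)^{1/2}$. Thus $\nabla w=-(\bar g^\top z)\nabla\bar g-\bar gz^\top\nabla\bar g$ has $\norm{\nabla w}_F\le\Psi$, and
\[
\nabla y=I+tH+J,\qquad J=g(\nabla t)^\top+w(\nabla\sigma)^\top+\sigma\nabla w,\qquad\norm{J}_F\le\Psi d^{-1/4}.
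\]
With $H'=H(y)$ we have $\nabla D=H'-H+H'(tH+J)$. Therefore $\norm{\nabla D}_F\le\Omega d^{1/2}+\Psi$ and $\dive D=\tr(H'-H)+tF+\cO_2(\epsilon d^{1/2})$. Also $\norm{D}\le\Psi d^{1/4}$. Applying Lemma~\ref{lem:div} and then averaging over $(\xi,z)$ shows that $p+\dive D=\cO_2(\epsilon d^{1/2})$. By the first claim,
\begin{equation}\label{eq:trace}
\tr(H'-H)=-\tau M+\cO_2(\epsilon d^{1/2}).
\end{equation}

Finally, fix $(x,\xi)$ and apply Lemma~\ref{lem:div}, for the standard Gaussian density, to the field $z\mapsto PD_1$. Its Jacobian is $\sigma P(H'-H)P$, which has Frobenius norm at most $\bar\sigma\Omega d^{1/2}$. Hence
\[
w^\top D_1=z^\top PD_1=\sigma\tr\{P(H'-H)P\}+\cO_2(\epsilon\mu).
\]
This trace differs from $\tr(H'-H)$ by at most $2\beta$, so the second claim follows from \eqref{eq:D} and \eqref{eq:trace}.
\end{proof}

\subsection{The change in $\ell$}

Let $Q=G+w^\top Hw=S+(w^\top Hw-\tr H)$, which is $\cO_2(d^{1/2})$. Note that $t$, $\tau$ and $\sigma^2$ are all $\cO_P(\theta d^{-1/2})$.

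\begin{lemma}\label{lem:ell}
$\ell(y)-\ell(x)=\tau G+\frac12\sigma^2Q+\frac12\tau^2M-\frac12t^2F+\cO_P(\epsilon\theta)$. In particular,
\begin{equation}\label{eq:ell}
\{\ell(Y)-\ell(X)\}/\lambda=U_d+\cO_P\{(1+\kappa_d)d^{-1/2}\}.
\end{equation}
\end{lemma}
\begin{proof}
For $u\in(0,1]$, replacing $(\lambda,\mu)$ by $(u\lambda,u\mu)$ replaces $y$ by $x+u(y-x)$ and $\tau$ by $\tau_u=ut-u^2\sigma^2/2$, and it does not increase $\epsilon$ or $\theta$. Denote the resulting values of $p$ and $q$ by $p_u$ and $q_u$. Then $\ell(y)-\ell(x)=tG+\int_0^1(tp_u+\sigma q_u)\md u$. By Lemma~\ref{lem:pq}, the integrand equals
\[
(t-u\sigma^2)\tau_uM+u(\sigma^2w^\top Hw-t^2F),
\]
up to an error whose $L^1$ norm is $\cO(\epsilon L_d+\bar\sigma L_d+\bar\sigma\epsilon\mu)=\cO(\epsilon\theta)$, uniformly in $u$. Since $t-u\sigma^2$ is the derivative of $\tau_u$, integration gives the first claim. All terms after $\tau G$ are $\cO_P(\theta)$, and $\theta/\lambda=(1+\kappa_d)d^{-1/2}$.
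\end{proof}

\subsection{Expanding the log acceptance ratio}

From here on we work on $\mathcal G$, where $P=I-\ghat\ghat^\top$. Define
\[
T=w^\top(H-hI)w-\tr(H-hI)\qquad\text{and}\qquad\nu=(t/\sigma)PD_0.
\]
Given $(x,\xi)$, $w^\top\nu\sim\Normal(0,\norm{\nu}^2)$. Also, since $\ghat^\top(H-hI)\ghat=0$, $T$ has conditional mean $0$, and its conditional variance is $\cO(d)$.

\begin{proposition}\label{prop:expand}
If Conditions~\ref{c:hess} and~\ref{c:grad} hold and $L_d$ and $\kappa_d$ are bounded, then
\[
\log r_{hop}=R_d+w^\top\nu-\tfrac12\norm{\nu}^2+\eta_d(1+\norm{\nu}),\qquad R_d:=\kappa_dU_d+\tau(S+T)-\tfrac12\tau^2V,
\]
where $\eta_d=\cO_P(L_d+d^{-1/2})$. If Condition~\ref{c:cont} also holds, then $\eta_d=o_P(1)$.
\end{proposition}
\begin{proof}
Let $\rho=G(y)/G-1$ and $b=(y-x)^\top D=tp+\sigma q$. By Lemma~\ref{lem:G},
\begin{equation}\label{eq:rho}
\rho=2\tau h+\cO_P(\epsilon\theta d^{-1/2}+\mu/d)=\cO_P(d^{-1/2}).
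\end{equation}
So $\norm{g(y)}\ge1$ with probability tending to $1$, and both the forward and reverse proposals have the form \eqref{eq:prop}. Since $(y-x)^\top g=tG$, the ratio of the two Gaussian densities gives, as in \citet{LS2023},
\[
\log r_{hop}=\ell(y)-\ell(x)+\frac d2\log(1+\rho)-\frac{\norm{y-x}^2G\rho}{2\mu^2}+\frac12\left(\frac1{\mu^2}-\frac1{\lambda^2}\right)(2tGb+b^2).
\]
Substitute $\norm{y-x}^2=t^2G+\sigma^2\norm{w}^2$, $\mu^2=\sigma^2G$, $G\rho=2p+\norm{D}^2$ and $\norm{D}^2=\norm{PD}^2+p^2/G$. The two terms in $t^2p/\sigma^2$ cancel, leaving exactly $\log r_{hop}=C_1+\dots+C_5$, where
\begin{gather*}
C_1=\ell(y)-\ell(x),\qquad C_2=\frac{tq}{\sigma}+\frac{tpq}{\sigma G}+\frac{q^2}{2G},\qquad C_3=-\frac{t^2}{2\sigma^2}\norm{PD}^2,\\
C_4=\frac d2\log(1+\rho)-\frac12\norm{w}^2\rho,\qquad C_5=-\frac{\xi b}{\lambda}-\frac{b^2}{2\lambda^2}.
\end{gather*}
Below, $\simeq$ denotes equality up to $\cO_P[\{\epsilon\theta+(1+\mu)d^{-1/2}\}(1+\norm{\nu})]$. The term $C_1$ is given by Lemma~\ref{lem:ell}.

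\emph{The term $C_2$.} With $\tilde q=q+\sigma G$,
\[
C_2=-\tau G+\left(\frac t\sigma-\sigma\right)\tilde q-tp+\frac{\tilde q^2}{2G}+\frac pG\,\frac{t\tilde q}{\sigma}.
\]
Lemma~\ref{lem:pq} gives $p/G=\cO_P(d^{-1/2})$ and
\[
\tilde q=w^\top D_0+\sigma(Q-\tau M)+\cO_P(\epsilon\mu)=\cO_P(L_d+\mu).
\]
Moreover $(t/\sigma)w^\top D_0=w^\top\nu$, $\sigma w^\top D_0=\cO_P(\epsilon\theta)$, and both $t\mu/\sigma=tG^{1/2}$ and $\sigma\mu$ are $\cO_P(\theta)$. In particular $t\tilde q/\sigma=\cO_P(1+\norm{\nu})$, so the last two terms of $C_2$ are $\simeq0$, and
\[
C_2\simeq-\tau G+w^\top\nu+(t-\sigma^2)(Q-\tau M)-t\tau M+t^2F.
\]

\emph{The term $C_3$.} By \eqref{eq:D}, $(t/\sigma)PD=\nu+tPHw+(t/\sigma)PD_1$, and the last vector has norm at most $|t|\Omega\norm{z}=\cO_P(\epsilon\theta)$. Conditioning on $(x,\xi)$ shows that $t\nu^\top Hw=\cO_P\{(1+\norm{\nu})d^{-1/2}\}$ and $t^2\norm{PHw}^2=t^2F+\cO_P(d^{-1/2})=\cO_P(1)$. Thus
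\[
C_3\simeq-\tfrac12\norm{\nu}^2-\tfrac12t^2F.
\]
In the sum of the first three terms, the multiples of $\tau G$ and of $t^2F$ cancel. As $2t-\sigma^2=2\tau$,
\[
C_1+C_2+C_3\simeq\tau Q-\tfrac32\tau^2M+w^\top\nu-\tfrac12\norm{\nu}^2.
\]

\emph{The term $C_4$.} By \eqref{eq:rho}, and because $d-\norm{w}^2=\cO_P(d^{1/2})$,
\[
C_4=\tfrac12(d-\norm{w}^2)\rho-\tfrac14d\rho^2+\cO_P(d^{-1/2})\simeq\tau h(d-\norm{w}^2)-d\tau^2h^2.
\]

\emph{The term $C_5$.} We have $b/\lambda=-\kappa_d+\xi p/G+\sigma\tilde q/\lambda$, and $\sigma\tilde q/\lambda=\cO_P(\mu/d+\kappa_dd^{-1/2})$. Hence $b/\lambda=-\kappa_d+\cO_P(d^{-1/2})$ and $C_5\simeq\kappa_dU_d$.

Since $Q+h(d-\norm{w}^2)=S+T$, adding the five terms gives the expansion, with $\eta_d=\cO_P\{\epsilon\theta+(1+\mu)d^{-1/2}\}$ on $\mathcal G$. This is $\cO_P(L_d+d^{-1/2})$ because $\theta=\cO(L_d)$ and $\mu\le1+\mu^2$. Under Condition~\ref{c:cont} it is $o_P(1)$, by \eqref{eq:eps} and $\mu=\cO(d^{1/4})$.
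\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
The statement about $\ell$ is \eqref{eq:ell}. In Proposition~\ref{prop:expand}, $\tau(S+T)$ and $\tau^2V$ are $\cO_P(L_d)$. Finally,
\begin{equation}\label{eq:nu}
t^2\norm{g}/\sigma=\chi_d\xi^2d/G,
\end{equation}
and $\norm{D_0}\le\beta|t|\norm{g}$, so $\norm{\nu}$ and $w^\top\nu$ are $\cO_P(\chi_d)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}\label{app:critical}

Assume Conditions~\ref{c:hess}--\ref{c:cont}. Let $W_d=(G,F,K,\norm{Hg}^2)/d$. The sequence $(W_d,S/d^{1/2})$ is tight, and by Condition~\ref{c:grad} any limit $W$ of $W_d$ has first component $W^{(1)}>0$ almost surely. Where $G>0$, $A_d$, $B_d$ and $V/d$ are fixed continuous functions of $W_d$.

\subsection{A central limit theorem for $S$}

Without independence, the asymptotic normality of $S$ is not obvious. We obtain it from a change of variables, a device familiar from random matrix theory \citep{J1998}.

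\begin{lemma}\label{lem:S}
Suppose that $(W_d,S/d^{1/2})\Rightarrow(W,S_\infty)$ along a subsequence, and let $\Gamma=W^{(2)}-W^{(3)}$. Then $\Gamma\ge0$ and, given $W$, $S_\infty\sim\Normal(0,\Gamma)$.
\end{lemma}
\begin{proof}
Fix $s\in\mathbb{R}$. For large $d$, $\varphi_s(x)=x+sg(x)/d^{1/2}$ is the identity plus a contraction, and is a $C^1$ diffeomorphism of $\mathbb{R}^d$. Thus, for bounded Lipschitz $f$,
\begin{equation}\label{eq:cov}
\E f(W_d)=\E\left[f(W_d\circ\varphi_s)e^{\Lambda_s}\right],\qquad\Lambda_s=\ell\circ\varphi_s-\ell+\log\det(I+sH/d^{1/2}).
\end{equation}
By Condition~\ref{c:cont} and Lemma~\ref{lem:subg}, $H$ varies by $o_P(1)$ in the induced norm along the segment from $X$ to $\varphi_s(X)$, while $g$ varies by $\cO_P(1)$. Therefore $W_d\circ\varphi_s-W_d=o_P(1)$, and second-order expansions of $\ell$ and of the log determinant give
\[
\Lambda_s=\frac{sS}{d^{1/2}}-\frac{s^2(F-K)}{2d}+o_P(1),\qquad\left|\Lambda_s-\frac{sS}{d^{1/2}}\right|\le k_s\left(1+\frac Gd\right),
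\]
for a constant $k_s$. The second bound implies that $2\Lambda_s\le\Lambda_{4s}/2+k(1+G/d)$ for another constant $k$. Since $\E e^{\Lambda_{4s}}=1$, the Cauchy-Schwarz inequality and Lemma~\ref{lem:subg} give $\limsup\E e^{2\Lambda_s}<\infty$. We may therefore pass to the limit in \eqref{eq:cov}:
\[
\E f(W)=\E\left[f(W)\exp(sS_\infty-s^2\Gamma/2)\right].
\]
So, almost surely, $\E[e^{sS_\infty}\mid W]=e^{s^2\Gamma/2}$ for all rational $s$. This forces $\Gamma\ge0$ and identifies the conditional law.
\end{proof}

\subsection{The joint limit}

The next lemma places no restriction on $\chi_d$, which will be needed in Appendix~\ref{app:tuning}.

\begin{lemma}\label{lem:joint}
Let $L_d$ and $\kappa_d$ be bounded. Every subsequence has a further subsequence along which $(L_d,\kappa_d)\to(L,\kappa)$ and, jointly with $(A_d,B_d,\norm{\nu})\Rightarrow(A,B,N)$,
\[
\left(\alpha_{hop},\ \frac{\ell(Y)-\ell(X)}{\lambda}\right)\Longrightarrow(\alpha_\infty,U),\qquad\alpha_\infty=1\wedge\exp\left(R+N\zeta'-\tfrac12N^2\right).
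\]
Here $N\in[0,\infty]$, with $\alpha_\infty=0$ when $N=\infty$; $A\ge0$; $U=\xi-\kappa/2$ is independent of $(A,B)$;
\[
R\mid(A,B,U)\sim\Normal\left(\kappa U-\tfrac12AL^2U^2,\ AL^2U^2\right);
\]
and $\zeta'\sim\Normal(0,1)$ is independent of $(A,B,U,R,N)$. Moreover,
\begin{equation}\label{eq:nu2}
\norm{\nu}^2=\chi_d^2\{B_d\xi^4+o_P(1)\}.
\end{equation}
\end{lemma}
\begin{proof}
Choose the subsequence so that $(L_d,\kappa_d)$ converges and $(W_d,S/d^{1/2},\xi,\norm{\nu})\Rightarrow(W,S_\infty,\xi,N)$, using the compactness of $[0,\infty]$. In the limit, $\xi$ remains independent of $(W,S_\infty)$.

Write $w^\top\nu=\norm{\nu}\,u^\top z$ for a unit vector $u$ that depends only on $(x,\xi)$. Condition on $(x,\xi)$, let $m_j=\cO(d^{-1/2})$ be the eigenvalues of $P(H-hI)P/d^{1/2}$, and let $u_j$ be the coordinates of $u$ in an orthonormal eigenbasis. The conditional characteristic function of $(T/d^{1/2},u^\top z)$ at $(s_1,s_2)$ is
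\[
\prod_{j=1}^d\frac{e^{-is_1m_j}}{(1-2is_1m_j)^{1/2}}\exp\left\{-\frac{s_2^2u_j^2}{2(1-2is_1m_j)}\right\}
=\exp\left(-\frac{s_1^2\norm{H-hI}_F^2}{d}-\frac{s_2^2}{2}\right)+\cO(d^{-1/2}),
\]
uniformly in $(x,\xi)$. Expanding the square gives
\begin{equation}\label{eq:V}
2\norm{H-hI}_F^2=V-(F-K)-4hS,
\end{equation}
and $hS=o_P(d)$. Let $V_\infty$ be the limit of $V/d$. It follows that $V_\infty\ge\Gamma$ and that $(T/d^{1/2},u^\top z)$ converges, jointly with the other variables, to $(T_\infty,\zeta')$. Given $(W,S_\infty,\xi,N)$, these two limits are independent centred Gaussians with variances $V_\infty-\Gamma$ and $1$.

By Lemma~\ref{lem:S}, $S_\infty+T_\infty\sim\Normal(0,V_\infty)$ given $(W,\xi)$. Since $d^{1/2}\tau=L_dU_dd/G$ and $A=V_\infty/(W^{(1)})^2$, the variable $R_d$ converges to an $R$ with the stated conditional law. The map
\[
(R,\zeta',\eta,N)\mapsto1\wedge\exp\{R+N\zeta'-N^2/2+\eta(1+N)\}
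\]
extends continuously, by zero, to $N=\infty$. The joint limit now follows from Proposition~\ref{prop:expand} and \eqref{eq:ell}. Finally, $\norm{D_0-tHg}\le\Omega|t|\norm{g}$ and $PH\ghat=(H-hI)\ghat$, so \eqref{eq:nu} gives \eqref{eq:nu2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
By \eqref{eq:nu2}, every limit in Lemma~\ref{lem:joint} has $N^2=B\chi^2\xi^4$. By \eqref{eq:params}, $\kappa\chi^2=0$, so $N^2=B\chi^2U^4$. Given $(A,B,U)$, the variable $R+N\zeta'-N^2/2$ is therefore $\Normal(\kappa U-\Sigma^2/2,\Sigma^2)$. All subsequential limits thus agree with \eqref{eq:critical}.
\end{proof}

\section{Proofs of the tuning results}\label{app:tuning}

Let $X^+$ be the state after the accept-reject step, so that $X^+\sim\pi$. Here $t$, $\sigma$ and $w$ are as in \eqref{eq:defs}, but without truncation.

\subsection{Proof of Proposition~\ref{prop:zero}}

To prove that $\E[\alpha_{hop}]\to0$ we may pass to subsequences freely. First suppose that $\theta=L_d(1+\kappa_d)\to\infty$. We have
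\[
\norm{Y}^2-\norm{X}^2=f(t):=Gt^2+2tX^\top g+\sigma^2\norm{w}^2+2\sigma X^\top w,
\]
and, for any $k>0$,
\[
\E[\alpha_{hop}]\le\Prob\left(\left|\norm{X^+}^2-\norm{X}^2\right|>kd^{1/2}\right)+\Prob\left(|f(t)|\le kd^{1/2}\right).
\]
By Condition~\ref{c:conc} the first term is $\cO(k^{-2})$, uniformly in $d$. It suffices to show that the second vanishes for each fixed $k$. Given $(X,Z)$, $t$ has a density bounded by $G/\lambda=\cO_P(d/\lambda)$. There are three cases.
\begin{enumerate}
\item $\lambda/d^{3/4}\to\infty$. As $f$ is a quadratic with leading coefficient $G$, the set $\{|f|\le kd^{1/2}\}$ has length at most $2(2kd^{1/2}/G)^{1/2}=\cO_P(d^{-1/4})$. Its conditional probability is $\cO_P(d^{3/4}/\lambda)=o_P(1)$.
\item $\lambda=\cO(d^{3/4})$ and $L_d\to\infty$. With probability tending to $1$, $t$ lies in $[-d^{-1/8},d^{-1/8}]$ and, by \eqref{eq:xg}, $f'\le-d$ throughout this interval. The part of $\{|f|\le kd^{1/2}\}$ in the interval then has length at most $2kd^{-1/2}$ and conditional probability $\cO_P(1/L_d)=o_P(1)$.
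\item $L_d$ is bounded and $\mu^2/d^{1/2}\to\infty$. Now $f(t)=\mu^2\norm{w}^2/G+\cO_P(d^{1/2}+\mu)$ and $G/\norm{w}^2=\cO_P(1)$, so $f(t)/d^{1/2}\to\infty$ in probability.
\end{enumerate}

Next suppose that $\theta$ is bounded and $\kappa_d\to\infty$. By \eqref{eq:ell}, $\Prob\{\ell(Y)\ge\ell(X)\}\to0$. By detailed balance, accepted moves that decrease $\ell$ have the same probability as accepted moves that increase it. Hence $\E[\alpha_{hop}]\le2\Prob\{\ell(Y)\ge\ell(X)\}\to0$, which completes the first claim.

For the second claim, if $L_d$ and $\kappa_d$ are bounded and $\chi_d\to\infty$, then \eqref{eq:nu2} gives $N=\infty$ in Lemma~\ref{lem:joint}, so $\alpha_\infty=0$. If instead all three are bounded along a subsequence, then $\log r_{hop}=\cO_P(1)$ there by Theorem~\ref{thm:universal}, and the acceptance rate does not vanish. \qed

\subsection{Proof of Theorem~\ref{thm:optimal}}

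By Condition~\ref{c:conc} and stationarity, the variables $\{\ell(X^+)-\ell(X)\}^2/d$ are uniformly integrable. So are their conditional expectations given $(X,Y)$, namely $\alpha_{hop}\{\ell(Y)-\ell(X)\}^2/d$. Along a subsequence on which $L_d+\kappa_d\to\infty$, Proposition~\ref{prop:zero} therefore gives $\Eff_d\to0$. Any other subsequence has a further subsequence as in Lemma~\ref{lem:joint}, along which
\begin{equation}\label{eq:jensen}
\Eff_d\to L^2\E[U^2\alpha_\infty]\le L^2\E[U^2(1\wedge e^R)].
\end{equation}
This is Jensen's inequality in $\zeta'$, since $\exp(N\zeta'-N^2/2)$ has conditional mean $1$ when $N<\infty$. For $0<N<\infty$ this variable has support $[0,\infty)$, and for $N=\infty$ we have $\alpha_\infty=0$. So when $L>0$ the inequality is strict unless $N=0$ almost surely.

Put $s=LA^{1/2}$. Given $U=u$, $R=\kappa u+\Lambda$ with $\Lambda\sim\Normal(-s^2u^2/2,s^2u^2)$. With $\zeta\sim\Normal(0,1)$,
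\begin{align*}
\phi(u+\kappa/2)\,\E[1\wedge e^{\kappa u+\Lambda}]
&=e^{-\kappa^2/8}\phi(u)\,\E\left[e^{\Lambda/2}e^{-|\kappa u+\Lambda|/2}\right]\\
&=e^{-\kappa^2/8}\phi(u)\,e^{-s^2u^2/8}\,\E\left[e^{-|\kappa u+su\zeta|/2}\right].
\end{align*}
The last expectation is largest at $\kappa=0$, because among intervals of a given length a centred Gaussian gives the greatest probability to the centred one. Since $\E[1\wedge e^\Lambda]=2\Phi(-s|u|/2)$,
\begin{equation}\label{eq:kappa}
L^2\E[U^2(1\wedge e^R)]\le e^{-\kappa^2/8}\,\frac{E(s)}{A},\qquad E(s):=s^2\,\E\left[\xi^2\mathbf{1}\{|\zeta|>s|\xi|/2\}\right],
\end{equation}
with equality when $\kappa=0$.

Let $\gamma=\arctan(2/s)$. Writing $(\xi,\zeta)$ in polar coordinates gives
\[
\Prob(|\zeta|>s|\xi|/2)=\frac{2\gamma}{\pi},\qquad E(s)=\frac8\pi\cot^2\gamma\,(\gamma-\sin\gamma\cos\gamma).
\]
The derivative of the last expression with respect to $\gamma$ has the sign of $k(\gamma)=\sin\gamma\cos\gamma\,(1+\sin^2\gamma)-\gamma$. Now $k(0)=0$, $k(\pi/2)<0$ and $k'(\gamma)=\sin^2\gamma\,(1-4\sin^2\gamma)$. Thus $k$ changes sign exactly once in $(0,\pi/2)$, from positive to negative, and $E$ has the unique maximiser $s_*$, with $E(s_*)=e_*$.

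Part (i) follows from \eqref{eq:jensen} and \eqref{eq:kappa}. Moreover, a subsequential limit of $\Eff_d$ equals $e_*/A$ if and only if
\begin{equation}\label{eq:equality}
L=s_*/A^{1/2},\qquad\kappa=0\qquad\text{and}\qquad N=0\ \text{almost surely},
\end{equation}
and then $\E[\alpha_\infty]=\alpha_*$. Recall that $\kappa_d=\mu^2/(L_dd^{1/2})$ and $\chi_d=L_d^2/\mu$. The tunings in (ii) have $\kappa_d\to0$ and $\chi_d\to0$, so they satisfy \eqref{eq:equality} by \eqref{eq:nu2}. In (iii), every subsequence has a further subsequence satisfying \eqref{eq:equality}, which gives the first three conclusions. If $1/B_d=\cO_P(1)$, then $N=0$ and \eqref{eq:nu2} force $\chi_d\to0$, that is, $\mu\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:models}}\label{app:models}

\subsection{Product targets}

Conditions~\ref{c:hess} and~\ref{c:cont} hold, with the coordinate vectors as the $a_j$. By the one-dimensional case of Lemma~\ref{lem:subg}, $\ell_1'(X_1)$ has moments of all orders, and $m_2>0$ since $\ell_1$ is not constant. The law of large numbers gives Condition~\ref{c:grad}, a constant limit for $W_d$, and the formula for $B$.

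The variable $S$ is a sum of independent copies of $(\ell_1')^2+\ell_1''$, which has mean zero because $S=\cO_2(d^{1/2})$. Comparing the classical central limit theorem with Lemma~\ref{lem:S} gives $\Gamma=\E[\{(\ell_1')^2+\ell_1''\}^2]$, and \eqref{eq:V} then gives the formula for $A$. We have $\Gamma>0$, since otherwise the density $e^{\ell_1}$ would be affine.

If $B=0$, then $\ell_1''=h_1$ on the closure of $\{\ell_1'\ne0\}$ and $\ell_1''=0$ elsewhere. Being continuous, $\ell_1''$ is then constant, so the target is Gaussian.

Finally, suppose that $\E X_1^4<\infty$. The two moment bounds in Condition~\ref{c:conc} are immediate. As $\ell_1$ grows at most quadratically, $\ell_1(X_1)$ has a finite variance. The non-negative variables $\{\ell(X)-\E\ell(X)\}^2/d$ therefore converge in distribution and all have the same mean as their limit, so they are uniformly integrable. \qed

\subsection{Regression posteriors}

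Here $H=-mI+\sum_j\psi_j''(a_j^\top x)a_ja_j^\top$, so Conditions~\ref{c:hess} and~\ref{c:cont} hold, with $\omega$ linear. Also $\norm{g(x)+mx}=\cO(d^{1/2})$ uniformly in $x$, so $\pi$ has Gaussian tails and
\[
d=-\E[X^\top g]\ge m\E\norm{X}^2-\cO(d^{1/2})(\E\norm{X}^2)^{1/2}.
\]
Hence $\E\norm{X}^2=\cO(d)$, and Condition~\ref{c:grad} follows.

If the $\psi_j$ are concave then $H\preceq-mI$, so $\pi$ satisfies the Poincar\'e inequality $\Var[f]\le\E\norm{\nabla f}^2/m$. This gives $\Var[\norm{X}^2]=\cO(d)$. Applied to $f=\ell-\E\ell$ and to $f^2$, it gives
\[
\E f^2=\cO(d)\qquad\text{and}\qquad\E f^4\le(\E f^2)^2+\frac4m(\E f^4)^{1/2}(\E G^2)^{1/2}.
\]
Thus $\E f^4=\cO(d^2)$, and Condition~\ref{c:conc} holds.

The derivative of $H$ along a unit vector $u$ is $\dot H=\sum_j\psi_j'''(a_j^\top x)(a_j^\top u)a_ja_j^\top$. Uniformly in $u$, $\norm{\dot H}_F=\cO(1)$ and $\norm{\dot Hg}=\cO(\max_j|a_j^\top g|)$. By Lemma~\ref{lem:subg}, the gradients of $G$, $F$, $K$ and $\norm{Hg}^2$ therefore have norms that are $\cO_2\{(d\log d)^{1/2}\}$. The Poincar\'e inequality shows that each component of $W_d$ has variance $\cO(d^{-1}\log d)$, so every subsequential limit is constant. Lastly, $F\ge m^2d$ and $K\le0$, so \eqref{eq:V} gives $V/d\ge m^2+o_P(1)$, and hence $A>0$. \qed

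\end{document}
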